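\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mbf}{\mathbf}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\rmf}{{\rm F}}

\title{A short convergence proof for regularized randomized\\ algorithms for factorized linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RK-RRK and RGS-RRK algorithms of Du compute structured (least squares) solutions of a factorized linear system $\mbf A\mbf B\mbf x=\mbf b$ and converge linearly in expectation. We give a short, self-contained proof of this result. It rests on one observation: the required one-step bound, read as a function of the reference point, is nonnegative and differs from the new Bregman distance by a constant. No auxiliary iterates, descent lemma, Young's inequality, or duality theorem are needed, and the same estimate handles both stages of both algorithms. Under the original hypotheses we obtain the original bounds with their free parameter removed. An example shows that in this form they can hold with equality.
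\end{abstract}

\section{Introduction}

This note concerns the factorized linear system
\begin{equation}\label{fls}
\mbf A\mbf B\mbf x=\mbf b,
\end{equation}
with $\mbf A\in\R^{m\times\ell}$, $\mbf B\in\R^{\ell\times n}$, $\rank(\mbf A)=\rank(\mbf B)=\ell$, and $\mbf b\in\R^m$. When $\mbf C=\mbf A\mbf B$ is too large to form, one can alternate cheap steps for the subsystems $\mbf A\mbf y=\mbf b$ and $\mbf B\mbf x=\mbf y$. Ma et al.\ \cite{MNR} did so with the randomized Kaczmarz (RK) algorithm \cite{SV}, and Zhao et al.\ \cite{ZWZ} used the randomized Gauss--Seidel (RGS) algorithm \cite{LL} for the first subsystem. Du \cite{Du} applied the regularized randomized Kaczmarz (RRK) algorithm \cite{SL,CQ} to the second subsystem in order to solve
\begin{equation}\label{mp}
\mbox{minimize } f(\mbf x),\quad\mbox{s.t.}\quad \mbf x\in\argmin_{\mbf v\in\R^n}\|\mbf b-\mbf A\mbf B\mbf v\|_2,
\end{equation}
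where $f$ is $\gamma$-strongly convex. His main result \cite[Theorems 3.1 and 3.4]{Du} says that, for strongly admissible $f$ and every $\delta>0$, the Bregman distance $D_k$ between the $k$th iterate and the solution satisfies
\begin{equation}\label{du}
\E[D_k]\le\Big(1+\frac\delta\gamma\Big)^k\beta^kD_0+\frac{(\delta+\gamma)\gamma}{2\delta\|\mbf B\|_\rmf^2}\,R\sum_{i=0}^{k-1}\alpha^{k-i}\Big(1+\frac\delta\gamma\Big)^i\beta^i.
\end{equation}
The rates $\alpha,\beta$ of the two stages and the constant $R$ are specified in section 3.

The proof in \cite{Du} compares each step with an auxiliary step that uses the exact right-hand side. It applies the descent lemma for the conjugate $f^*$ twice and joins the two estimates by Young's inequality, which is the source of $\delta$. It also quotes the convergence theorems for RK and RGS, and derives an error bound from strong duality.

The shortest earlier argument that we know is that of Sch\"opfer et al.\ \cite[Theorem 4.2]{SLTW}. It is written for an extended Kaczmarz method, but it carries over to \eqref{mp}. Its key inequality \cite[(23)]{SLTW} has no free parameter. To obtain it, one rewrites the Bregman distance by Fenchel's equality, applies the descent lemma for $f^*$, and expands two expressions whose cross terms cancel. The descent lemma is also the starting point in \cite{TTL,DXYY}. The recent works \cite[Lemma 4.1]{TMT} and \cite[Proposition 5.1]{LDY} replace it by the three-point identity and Young's inequality. This gives the same intermediate bound, in which the step still has to be substituted and expanded.

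Here we bypass the intermediate bound. The single-row case of \cite[(23)]{SLTW} is read off from the definition of strong convexity (Lemma \ref{step}). Averaging it over the rows gives one estimate (Lemma \ref{rrk}), and \eqref{du} follows by using that estimate twice: first for $\mbf A$ or $\mbf A^\top$, then for $\mbf B$. We also prove the error bound, for consistent and inconsistent systems at once and without strong duality. The only result of convex analysis that the proofs quote is the relation \eqref{xz} below, which is already needed to define the iterates and $D_k$.

The device in Lemma \ref{step} has precedents in other settings. Adding and subtracting squares whose quadratic parts cancel is the surrogate functional idea of Daubechies et al.\ \cite{DDD}, which is also used for linearized Bregman iterations; see \cite{BB}. For differentiable $f$, the equality in our proof of the lemma is the square-loss case of an identity of Azizan and Hassibi \cite{AH} for stochastic mirror descent. Our contribution is to reduce the convergence analysis of \cite{Du} to this device; the one-step inequality itself is not new.

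Section 2 contains the definitions, the error bound, and the estimates for RRK, RK, and RGS. Section 3 deduces the convergence theorems. Section 4 gives an example with equality, and section 5 concludes.

\section{Preliminaries}

\subsection{Notation}
We keep the notation of \cite{Du}. Thus $[n]=\{1,\ldots,n\}$, and $\mbf G_{i,:}$, $\mbf G_{:,j}$, $\mbf G^\dag$, $\|\mbf G\|_2$, $\|\mbf G\|_\rmf$, and $\sigma_{\min}(\mbf G)$ stand for the $i$th row, $j$th column, pseudoinverse, spectral norm, Frobenius norm, and least nonzero singular value of a matrix $\mbf G$. The solution of \eqref{mp} is $\mbf x_\star$. Since $\mbf B$ is surjective and $\mbf A$ is injective,
\begin{equation}\label{bx}
\mbf B\mbf x_\star=\mbf A^\dag\mbf b.
\end{equation}
All random indices are drawn independently, and $0^0=1$.

\subsection{Convex optimization basics}
Let $f:\R^n\to\R$ be convex. We write $\mbf z\in\partial f(\mbf x)$ if $f(\mbf v)\ge f(\mbf x)+\la\mbf z,\mbf v-\mbf x\ra$ for all $\mbf v$.

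\begin{definition}[Bregman distance, strong convexity]
For $\mbf z\in\partial f(\mbf x)$, put
\[
D_{f,\mbf z}(\mbf x,\mbf v):=f(\mbf v)-f(\mbf x)-\la\mbf z,\mbf v-\mbf x\ra.
\]
Given $\gamma>0$, we call $f$ $\gamma$-strongly convex if
\begin{equation}\label{sc}
D_{f,\mbf z}(\mbf x,\mbf v)\ge\frac\gamma2\|\mbf v-\mbf x\|_2^2\qquad\mbox{for all }\mbf x,\mbf v\in\R^n,\ \mbf z\in\partial f(\mbf x).
\end{equation}
\end{definition}

For such $f$, the conjugate $f^*(\mbf z):=\sup_{\mbf v}\{\la\mbf z,\mbf v\ra-f(\mbf v)\}$ is differentiable on $\R^n$, and
\begin{equation}\label{xz}
\mbf z\in\partial f(\mbf x)\quad\Longleftrightarrow\quad\mbf x=\nabla f^*(\mbf z);
\end{equation}
see \cite[Theorems 4.20 and 5.26]{Beck}.

The constraint in \eqref{mp} can be written as $\mbf K\mbf x=\mbf h$, where
\[
(\mbf K,\mbf h):=\begin{cases}(\mbf C,\mbf b),&\mbf b\in\ran(\mbf C),\\ (\mbf C^\top\mbf C,\mbf C^\top\mbf b),&\mbf b\notin\ran(\mbf C).\end{cases}
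\]
Here $\mbf K=\mbf M\mbf B$ with $\mbf M=\mbf A$ or $\mbf M=\mbf B^\top\mbf A^\top\mbf A$, respectively. In either case $\mbf M$ is injective, so $\ran(\mbf K^\top)=\ran(\mbf B^\top)$. In this notation the hypothesis of \cite[Definitions 2.5 and 2.6]{Du} reads as follows.

\begin{definition}[strong admissibility]
A strongly convex $f$ is strongly admissible for $(\mbf A,\mbf B,\mbf b)$ if $g(\mbf u):=f^*(\mbf K^\top\mbf u)-\la\mbf u,\mbf h\ra$ has a minimizer and, for some $\mu>0$ and all $\mbf u$,
\begin{equation}\label{rsc}
\la\nabla g(\mbf u)-\nabla g(\bar{\mbf u}),\mbf u-\bar{\mbf u}\ra\ge\mu\|\mbf u-\bar{\mbf u}\|_2^2,
\end{equation}
where $\bar{\mbf u}$ is the minimizer of $g$ nearest to $\mbf u$.
\end{definition}

This hypothesis serves only to provide the following error bound \cite[Lemma 2.7]{Du}. Our proof combines an estimate of the type \cite[(10)]{SLTW} with the Cauchy--Schwarz step of \cite{Du}.

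\begin{lemma}\label{eb}
If $f$ is strongly admissible for $(\mbf A,\mbf B,\mbf b)$, then for some $\nu>0$,
\begin{equation}\label{nu}
\nu D_{f,\mbf z}(\mbf x,\mbf x_\star)\le\|\mbf B(\mbf x-\mbf x_\star)\|_2^2\qquad\mbox{whenever }\mbf z\in\partial f(\mbf x)\cap\ran(\mbf B^\top).
\end{equation}
\end{lemma}

\begin{proof}
Write $\mbf z=\mbf K^\top\mbf u$, so that $\nabla g(\mbf u)=\mbf K\mbf x-\mbf h=\mbf K(\mbf x-\mbf x_\star)$. The point $\bar{\mbf x}=\nabla f^*(\mbf K^\top\bar{\mbf u})$ is feasible for \eqref{mp}, because $\mbf K\bar{\mbf x}-\mbf h=\nabla g(\bar{\mbf u})=\mbf 0$. Since $\mbf K^\top\bar{\mbf u}\in\partial f(\bar{\mbf x})$, it follows that $f(\mbf x_\star)\le f(\bar{\mbf x})\le f(\mbf x)-\la\bar{\mbf u},\nabla g(\mbf u)\ra$. Hence
\[
D_{f,\mbf z}(\mbf x,\mbf x_\star)=f(\mbf x_\star)-f(\mbf x)+\la\mbf u,\nabla g(\mbf u)\ra\le\la\mbf u-\bar{\mbf u},\nabla g(\mbf u)\ra\le\frac1\mu\|\nabla g(\mbf u)\|_2^2,
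\]
where we used $\mu\|\mbf u-\bar{\mbf u}\|_2\le\|\nabla g(\mbf u)\|_2$, a consequence of \eqref{rsc}. Take $\nu=\mu/\|\mbf M\|_2^2$.
\end{proof}

\subsection{Regularized randomized Kaczmarz (RRK)}
Let $f$ be $\gamma$-strongly convex, and let $\mbf G$ be any nonzero matrix with $n$ columns. An \emph{RRK step for $(\mbf G,\mbf c)$} starts from a pair $(\mbf z,\mbf x)$ with $\mbf x=\nabla f^*(\mbf z)$, draws a row index $i$ with probability $\|\mbf G_{i,:}\|_2^2/\|\mbf G\|_\rmf^2$, and returns
\begin{equation}\label{update}
\mbf z^+=\mbf z-\gamma\frac{\mbf G_{i,:}\mbf x-c_i}{\|\mbf G_{i,:}\|_2^2}(\mbf G_{i,:})^\top,\qquad\mbf x^+=\nabla f^*(\mbf z^+).
\end{equation}
We first consider a single normalized equation $\la\mbf a,\cdot\ra=\tau$. The reference point $\mbf v$ need not satisfy it.

\begin{lemma}\label{step}
Let $\|\mbf a\|_2=1$, $\tau\in\R$, $\mbf z\in\partial f(\mbf x)$, and $\mbf z^+=\mbf z-\gamma(\la\mbf a,\mbf x\ra-\tau)\mbf a\in\partial f(\mbf x^+)$. Then, for every $\mbf v\in\R^n$,
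\[
D_{f,\mbf z^+}(\mbf x^+,\mbf v)\le D_{f,\mbf z}(\mbf x,\mbf v)-\frac\gamma2\la\mbf a,\mbf v-\mbf x\ra^2+\frac\gamma2\big(\la\mbf a,\mbf v\ra-\tau\big)^2.
\]
\end{lemma}

\begin{proof}
The right-hand side, call it $\varphi(\mbf v)$, is nonnegative for all $\mbf v$ by \eqref{sc}. The terms $\la\mbf a,\mbf v\ra^2$ in it cancel, leaving $\varphi(\mbf v)=f(\mbf v)-\la\mbf z^+,\mbf v\ra+\mbox{const}$. Therefore $D_{f,\mbf z^+}(\mbf x^+,\mbf v)=\varphi(\mbf v)-\varphi(\mbf x^+)\le\varphi(\mbf v)$.
\end{proof}

We now average over the rows, and allow the right-hand side to change from step to step.

\begin{lemma}\label{rrk}
Suppose that $\mbf w\in\R^n$ and $\nu>0$ satisfy
\begin{equation}\label{hyp}
\nu D_{f,\mbf z}(\mbf x,\mbf w)\le\|\mbf G(\mbf x-\mbf w)\|_2^2\qquad\mbox{whenever }\mbf z\in\partial f(\mbf x)\cap\ran(\mbf G^\top).
\end{equation}
Starting from $\mbf z^{(0)}\in\ran(\mbf G^\top)$ and $\mbf x^{(0)}=\nabla f^*(\mbf z^{(0)})$, obtain $(\mbf z^{(k)},\mbf x^{(k)})$ from the preceding pair by an RRK step for $(\mbf G,\mbf c^{(k)})$. The vector $\mbf c^{(k)}$ may be random, provided that the $k$th row index is independent of $(\mbf z^{(k-1)},\mbf c^{(k)})$. Then $q:=1-\gamma\nu/(2\|\mbf G\|_\rmf^2)$ lies in $[0,1)$, and
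\[
\E\big[D_{f,\mbf z^{(k)}}(\mbf x^{(k)},\mbf w)\big]\le q^kD_{f,\mbf z^{(0)}}(\mbf x^{(0)},\mbf w)+\frac{\gamma}{2\|\mbf G\|_\rmf^2}\sum_{i=0}^{k-1}q^i\,\E\big[\|\mbf c^{(k-i)}-\mbf G\mbf w\|_2^2\big].
\]
\end{lemma}

\begin{proof}
Consider one step \eqref{update} with $\mbf z\in\ran(\mbf G^\top)$ and $\mbf c$ fixed. For each nonzero row, apply Lemma \ref{step} with $\mbf a=(\mbf G_{i,:})^\top/\|\mbf G_{i,:}\|_2$, $\tau=c_i/\|\mbf G_{i,:}\|_2$, and $\mbf v=\mbf w$. The probabilities cancel the squared row norms, so
\begin{align}
\E\big[D_{f,\mbf z^+}(\mbf x^+,\mbf w)\big]&\le D_{f,\mbf z}(\mbf x,\mbf w)+\frac{\gamma}{2\|\mbf G\|_\rmf^2}\Big(\|\mbf c-\mbf G\mbf w\|_2^2-\|\mbf G(\mbf x-\mbf w)\|_2^2\Big)\nonumber\\
&\stackrel{\eqref{hyp}}\le qD_{f,\mbf z}(\mbf x,\mbf w)+\frac{\gamma}{2\|\mbf G\|_\rmf^2}\|\mbf c-\mbf G\mbf w\|_2^2.\label{avg}
\end{align}
To see that $q\ge0$, take $\mbf c=\mbf G\mbf w$ and $\mbf z=t\mbf d$, where $\mbf 0\ne\mbf d\in\ran(\mbf G^\top)$ and $t\|\mbf d\|_2^2>f(\mbf w+\mbf d)-f(\mbf w)$. Then $\mbf z\notin\partial f(\mbf w)$, so $\mbf x\ne\mbf w$ and $D_{f,\mbf z}(\mbf x,\mbf w)>0$, while the left-hand side of \eqref{avg} is nonnegative.

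Every $\mbf z^{(k)}$ lies in $\ran(\mbf G^\top)$, so \eqref{avg} holds for step $k$ conditionally on $(\mbf z^{(k-1)},\mbf c^{(k)})$. Taking expectations, we get the claim by induction on $k$.
\end{proof}

\subsection{Randomized Kaczmarz (RK) and Gauss--Seidel (RGS)}
The classical estimates of \cite{SV,LL} are special cases of Lemma \ref{rrk}. The RK algorithm is RRK for the function $\frac12\|\cdot\|_2^2$, with $\gamma=1$, $\mbf z=\mbf x$, and Bregman distance $\frac12\|\mbf x-\mbf w\|_2^2$. For $\mbf w\in\ran(\mbf G^\top)$, condition \eqref{hyp} then holds with $\nu=2\sigma_{\min}^2(\mbf G)$. If $\mbf G$ is $\mbf A$ or $\mbf A^\top$, the resulting rate $q$ is
\[
\alpha:=1-\frac{\sigma_{\min}^2(\mbf A)}{\|\mbf A\|_\rmf^2}.
\]

An RK step for $\mbf A\mbf y=\mbf b$ draws $j\in[m]$ with probability $\|\mbf A_{j,:}\|_2^2/\|\mbf A\|_\rmf^2$ and sets
\begin{equation}\label{rkstep}
\mbf y^{(k)}=\mbf y^{(k-1)}-\frac{\mbf A_{j,:}\mbf y^{(k-1)}-b_j}{\|\mbf A_{j,:}\|_2^2}(\mbf A_{j,:})^\top.
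\end{equation}
Let $\mbf b\in\ran(\mbf A)$ and $\mbf y^{(0)}=\mbf 0$. Lemma \ref{rrk} with $\mbf G=\mbf A$, $\mbf w=\mbf A^\dag\mbf b$, and $\mbf c^{(k)}=\mbf b=\mbf G\mbf w$ gives
\begin{equation}\label{rk}
\E\big[\|\mbf y^{(k)}-\mbf A^\dag\mbf b\|_2^2\big]\le\alpha^k\|\mbf A^\dag\mbf b\|_2^2.
\end{equation}

An RGS step draws $j\in[\ell]$ with probability $\|\mbf A_{:,j}\|_2^2/\|\mbf A\|_\rmf^2$ and sets
\begin{equation}\label{rgsstep}
\mbf y^{(k)}=\mbf y^{(k-1)}-\frac{(\mbf A_{:,j})^\top(\mbf A\mbf y^{(k-1)}-\mbf b)}{\|\mbf A_{:,j}\|_2^2}\mbf I_{:,j},
\end{equation}
where $\mbf I$ is the identity matrix. Multiplying by $\mbf A$ shows that $\mbf A\mbf y^{(k)}$ is the RK sequence for $\mbf A^\top\mbf v=\mbf A^\top\mbf b$, a well-known relation (cf.\ \cite{ZF,Du19}). Let $\mbf y^{(0)}=\mbf 0$. We use $\mbf A^\dag\mbf A=\mbf I$, and then Lemma \ref{rrk} with $\mbf G=\mbf A^\top$, $\mbf w=\mbf A\mbf A^\dag\mbf b$, and $\mbf c^{(k)}=\mbf A^\top\mbf b=\mbf G\mbf w$, to get
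\begin{equation}\label{rgs}
\E\big[\|\mbf y^{(k)}-\mbf A^\dag\mbf b\|_2^2\big]\le\|\mbf A^\dag\|_2^2\,\E\big[\|\mbf A\mbf y^{(k)}-\mbf A\mbf A^\dag\mbf b\|_2^2\big]\le\alpha^k\|\mbf A^\dag\|_2^2\|\mbf A\mbf A^\dag\mbf b\|_2^2.
\end{equation}

\section{Convergence of the algorithms}
Algorithm 1 states both methods of \cite{Du}. (The RGS-RRK algorithm there also stores the residual $\mbf b-\mbf A\mbf y^{(k)}$, which does not change the iterates.)

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} RK-RRK and RGS-RRK \cite[Algorithms 4 and 5]{Du}\\
\midrule
\quad {\bf Initialize}: $\mbf y^{(0)}=\mbf 0$, $\mbf z^{(0)}\in\ran(\mbf B^\top)$, $\mbf x^{(0)}=\nabla f^*(\mbf z^{(0)})$.\\[2pt]
\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\[2pt]
\quad\qquad Compute $\mbf y^{(k)}$ by \eqref{rkstep} for RK-RRK, or by \eqref{rgsstep} for RGS-RRK\\[2pt]
\quad\qquad Compute $(\mbf z^{(k)},\mbf x^{(k)})$ from $(\mbf z^{(k-1)},\mbf x^{(k-1)})$ by the RRK step \eqref{update} for $(\mbf B,\mbf y^{(k)})$\\[2pt]
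\quad {\bf end}\\
\bottomrule
\end{tabular}
\end{center}

In this section $\nu>0$ is any constant for which \eqref{nu} holds; for strongly admissible $f$, Lemma \ref{eb} provides one. We put
\[
\beta:=1-\frac{\gamma\nu}{2\|\mbf B\|_\rmf^2},\qquad D_k:=D_{f,\mbf z^{(k)}}(\mbf x^{(k)},\mbf x_\star).
\]

\subsection{RK-RRK for consistent systems}

\begin{theorem}\label{main}
Let $\mbf b\in\ran(\mbf A\mbf B)$, let $f$ be $\gamma$-strongly convex and strongly admissible for $(\mbf A,\mbf B,\mbf b)$, and put $R=\|\mbf A^\dag\mbf b\|_2^2$. Then the RK-RRK iterates satisfy, for all $k\ge0$,
\begin{equation}\label{sharp}
\E[D_k]\le\beta^kD_0+\frac{\gamma R}{2\|\mbf B\|_\rmf^2}\sum_{i=0}^{k-1}\alpha^{k-i}\beta^i.
\end{equation}
In particular, \eqref{du} holds for every $\delta>0$.
\end{theorem}

\begin{proof}
The $k$th row of $\mbf B$ to be used is drawn independently of $(\mbf z^{(k-1)},\mbf y^{(k)})$, so Lemma \ref{rrk} applies with $\mbf G=\mbf B$, $\mbf w=\mbf x_\star$, $\mbf c^{(k)}=\mbf y^{(k)}$, and $q=\beta$. By \eqref{bx} and \eqref{rk}, we have $\E[\|\mbf y^{(k-i)}-\mbf B\mbf x_\star\|_2^2]\le\alpha^{k-i}R$. This proves \eqref{sharp}. Since $\alpha,\beta\ge0$, and since $1+\delta/\gamma$ and $(\delta+\gamma)/\delta$ exceed $1$, each term on the right of \eqref{sharp} is at most the corresponding term of \eqref{du}.
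\end{proof}

\subsection{RGS-RRK for inconsistent systems}

\begin{theorem}\label{main2}
Let $\mbf b\notin\ran(\mbf A\mbf B)$, let $f$ be $\gamma$-strongly convex and strongly admissible for $(\mbf A,\mbf B,\mbf b)$, and put $R=\|\mbf A^\dag\|_2^2\|\mbf A\mbf A^\dag\mbf b\|_2^2$. Then the RGS-RRK iterates satisfy \eqref{sharp} for all $k\ge0$, and hence \eqref{du} for every $\delta>0$.
\end{theorem}

\begin{proof}
Use \eqref{rgs} in place of \eqref{rk} in the preceding proof.
\end{proof}

\begin{remark}
With $\rho=\max\{\alpha,\beta\}$, the bounds \eqref{sc} and \eqref{sharp} give, for both algorithms,
\[
\E\big[\|\mbf x^{(k)}-\mbf x_\star\|_2^2\big]\le\Big(\frac{2D_0}{\gamma}+\frac{kR}{\|\mbf B\|_\rmf^2}\Big)\rho^k.
\]
This has the same form as \cite[(21)]{SLTW}. The corresponding estimate in \cite[Remark 3.2]{Du} is of order $(1+\delta/\gamma)^k\rho^k$.
\end{remark}

\section{An example}
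As for the extended Kaczmarz algorithm \cite{Du19}, equality occurs when the nonzero singular values coincide. Let $f=\frac12\|\cdot\|_2^2$, $\gamma=1$, and $\mbf A^\top\mbf A=\mbf B\mbf B^\top=\mbf I$. In Lemma \ref{step}, the vector $\mbf x^+-\mbf x$ is now parallel to $\mbf a$, and $\la\mbf a,\mbf x^+\ra=\tau$. Hence $\varphi(\mbf x^+)=0$, and the lemma is an equality.

In each of our applications of Lemma \ref{rrk}, the matrix $\mbf G$ is an isometry on $\ran(\mbf G^\top)$, and this subspace contains $\mbf w$. So \eqref{hyp} is an equality with $\nu=2$. Zero rows can occur only for $\mbf G=\mbf A$, where $\mbf c^{(k)}=\mbf G\mbf w$, so \eqref{avg} is an equality too. Finally, $\mbf A$ is an isometry and $\|\mbf A^\dag\|_2=1$, so nothing is lost in \eqref{rgs}. Thus \eqref{sharp} holds with equality for both algorithms and all $k$. Since $\alpha=\beta=1-1/\ell$, it reads
\[
\E\big[\|\mbf x^{(k)}-\mbf x_\star\|_2^2\big]=\Big(1-\frac1\ell\Big)^k\Big(\|\mbf x^{(0)}-\mbf x_\star\|_2^2+\frac k\ell\|\mbf A^\dag\mbf b\|_2^2\Big).
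\]

\section{Concluding remarks}
The convergence theorems for RK-RRK and RGS-RRK, together with the RK and RGS estimates on which they depend, follow from an error bound and one elementary inequality for a single equation. The step size matters for the proof of that inequality. For a step longer than the one in \eqref{update}, the corresponding function $\varphi$ need not be nonnegative, so the argument does not cover over-relaxed variants of the algorithms.

\end{document}
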